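\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PSD}[1]{\mathbb{S}^{#1}_+}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\normsup}[1]{\|#1\|_{\sup}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Size Bounds for Semidefinite Certificates of Positivity:\\
a dichotomy between curves and surfaces in degree at least six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
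Let $S$ be a compact semialgebraic set and fix a degree $d$. Effective
Positivstellens\"atze lead to semidefinite programs, of size polynomial in
$1/\varepsilon$, that approximate the minimum over $S$ of every normalized
polynomial of degree $d$ to within $\varepsilon$. We ask when some other
lift-and-project construction, chosen independently of the objective, is
substantially smaller, for instance of size polynomial in
$\log(1/\varepsilon)$. For $d\ge6$ we show that the answer depends only on the
dimension of $S$. If $\dim S\le1$, bounded size suffices by a theorem of
Scheiderer. If $\dim S\ge2$, we prove that every such construction has size
$\Omega(\varepsilon^{-\gamma})$, where $\gamma>0$ is a small absolute constant.
A bound of this form holds for $d\ge4$ unless $S$ lies in finitely many planes
and curves. It also holds for the cones of nonnegative forms outside Hilbert's
cases, and for the separable states of two systems of dimension at least three.
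The main tool is a smoothing principle for arbitrary finite-dimensional spaces
of functions on the plane. On a random thin parallelogram, averaging over a
negligible part of the parallelogram gives all functions in the space bounded
derivatives in the thin direction.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $S\subseteq[-1,1]^n$ be a nonempty compact semialgebraic set, and let
$\R[x]_d$ be the space of real $n$-variate polynomials of degree at most $d$.
For $p\in\R[x]_d$, consider
\[
p_{\min}:=\min\{p(x):x\in S\}.
\]
To establish the lower bound $p_{\min}-\varepsilon$, one certifies that
$f:=p-p_{\min}+\varepsilon$ is nonnegative on $S$. The difficulty of doing so
is measured by the \emph{condition number}
\[
\kappa_S(f):=\frac{\normsup f}{\min_S f},
\qquad\text{where }\normsup f:=\max_{[-1,1]^n}|f|.
\]

Suppose for a moment that $S=\{x:g_1(x)\ge0,\dots,g_m(x)\ge0\}$. The
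Positivstellens\"atze of Putinar, Schm\"udgen, Krivine--Stengle and Handelman
express $f$ as a combination of products of known nonnegative polynomials, with
coefficients that are sums of squares (SOS) or nonnegative numbers. Once the
degree is truncated and Gram matrices are introduced, each of these identities
takes the form
\begin{equation}\label{eq:cert}
f(x)=\ip{A(x)}{B}\quad\text{for all }x\in S,\qquad A(x),B\in\PSD N.
\end{equation}
Here $\PSD N$ is the cone of real positive semidefinite $N\times N$ matrices
and $\ip\cdot\cdot$ is the trace inner product. The matrix $B$ depends on $f$,
but the map $A$ does not. In Putinar's case, for example, $A$ is block diagonal
with blocks $g_j\mathbf m_j\mathbf m_j^{\top}$, where $g_0=1$ and the
$\mathbf m_j$ are vectors of monomials.

We call an arbitrary map $A:S\to\PSD N$ a \emph{scheme} of \emph{size} $N$, and
say that it \emph{certifies} $f$ if \eqref{eq:cert} holds for some $B$. No
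continuity or computability is required of $A$. Schemes thus allow redundant
constraints, added variables, fixed denominators, fixed subdivisions of $S$,
and squares of nonpolynomial functions. They also cover every semidefinite
relaxation whose feasible region is independent of the objective
(Section~\ref{sec:algebra}). For $\kappa\ge1$, define
\[
N_{S,d}(\kappa):=\min\left\{N:
\begin{array}{l}\text{some scheme of size $N$ certifies every $f\in\R[x]_d$}\\
\text{with $f>0$ on $S$ and $\kappa_S(f)\le\kappa$}\end{array}\right\}.
\]

For fixed constraints, a degree bound $r$ in a Positivstellensatz gives
$N_{S,d}(\kappa)=\bigO(r^n)$ in the SOS case. Heijmans-Kuryatnikova, Vera and
Zuluaga~\cite{HVZ} obtained degree bounds polynomial in $\kappa$ for all four
types of certificate from a single lift-and-project construction. Their
exponents involve the {\L}ojasiewicz exponent $\mathbf L$ of the constraints.
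The optimal worst-case degrees in the theorems of Putinar and Schm\"udgen have
since been determined~\cite{Opt,ZG}. Table~\ref{tab:bounds} lists some of the
resulting sizes.

Lower bounds on degrees say little about $N_{S,d}$. Stengle's
example~\cite{Stengle} needs degree $\Omega(\kappa^{1/2})$, although its
feasible set is an interval, for which $N_{S,d}$ is bounded. Moreover, a good
lifting can save exponentially: a polygon within $\varepsilon$ of a disc has
$\Omega(\varepsilon^{-1/2})$ edges, but it can be the projection of a polytope
with $\bigO(\log(1/\varepsilon))$ facets~\cite{BN}. The approach of~\cite{HVZ}
therefore prompts the following question. \emph{For which sets can a better
lifting remove the polynomial dependence on the condition number?}

The corresponding question about exact descriptions has been studied in depth.
A \emph{lift of size $N$} of a convex set $\cK$ is a description
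$\cK=\{\pi(y):\Lambda(y)\in\PSD N\}$, where $\pi$ and $\Lambda$ are affine
maps.

\begin{theorem}[Known results]\label{thm:known}
\leavevmode
\begin{enumerate}
\item\label{it:curves} \underline{Curves}~\cite{SchCurves}: The closed convex
hull of a semialgebraic set of dimension at most one has a lift.
\item \underline{Higher dimension}~\cite{SchShadows}: Every semialgebraic set
of dimension at least two has a polynomial image whose closed convex hull has
no lift.
\item\label{it:hilbert} \underline{Forms}~\cite{Hilbert,SchShadows}: Let
$d\ge2$ be even. If $n\le2$, $d=2$ or $(n,d)=(3,4)$, then every nonnegative
$n$-variate form of degree $d$ is SOS. In all other cases the cone of these
forms has no lift.
\end{enumerate}
\end{theorem}

Further nonexistence results appear in~\cite{BKT,Fawzi}. These theorems give no
rate of growth for $N_{S,d}$, and they leave open the possibility that it is
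logarithmic. Surfaces might be expected to be easy, since every polynomial
nonnegative on the square has an exact Schm\"udgen
certificate~\cite{SchSurfaces}. Strong quantitative lower bounds for
semidefinite formulations are known from the work of Lee, Raghavendra and
Steurer~\cite{LRS} and its successors, such as~\cite{GHR,KL}. They concern
problems whose number of variables is large. We are not aware of an earlier
bound of order $\kappa^{\Omega(1)}$ for any fixed set of dimension two or
three.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
\textbf{$S$} & \textbf{Degree} & \textbf{Size bound} & \textbf{Scheme} &
\textbf{Reference}\\
\midrule
Archimedean & any $d$ & $\bigO(\kappa^{2n\mathbf L})$ & Putinar & \cite{HVZ}\\
Archimedean & any $d$ & $\bigO(\kappa^{n/2}\log^{2n}\kappa)$ & Putinar &
\cite{ZG}; see also \cite{Opt}\\
$[-1,1]^n$ & any $d$ & $\bigO(\kappa^{n/4})$ & Putinar & \cite[Thm.~2.10]{Opt}\\
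$\dim S\le1$ & any $d$ & $\bigO(1)$ & exact lift & \cite{SchCurves}\\
\midrule
$\dim S\ge2$ & $d\ge6$ & $\Omega(\kappa^{1/3200})$ & every scheme &
Theorem~\ref{thm:dichotomy}\\
not flat & $d\ge4$ & $\Omega(\kappa^{1/30000})$ & every scheme &
Theorem~\ref{thm:quartic}\\
\bottomrule
\end{tabular}
\caption{Size of schemes as $\kappa\to\infty$, for fixed $S$ and $d$. We call
$S$ \emph{flat} if it lies in the union of finitely many two-dimensional affine
planes and a semialgebraic set of dimension at most one.}
\label{tab:bounds}
\end{table}

\subsection*{Contributions}

We answer the question above for every compact semialgebraic set and every
$d\ge6$.
\begin{enumerate}
\item For $d\ge6$, the function $N_{S,d}$ is bounded if $\dim S\le1$, and lies
between two positive powers of $\kappa$ if $\dim S\ge2$
(Theorem~\ref{thm:dichotomy}). No intermediate growth occurs. In the second
case, the hierarchies analyzed in~\cite{HVZ} are therefore optimal among all
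schemes, up to a polynomial change in size.
\item A polynomial lower bound holds for $d\ge4$ whenever $S$ is not flat
(Theorem~\ref{thm:quartic}). This includes the two-dimensional sphere and every
set of dimension at least three.
\item Positive forms of a given even degree admit schemes of size
$\kappa^{o(1)}$ only in Hilbert's cases (Theorem~\ref{thm:forms}). Outer
$\varepsilon$-approximations of the separable states on
$\C^{n_1}\otimes\C^{n_2}$, with $n_1,n_2\ge3$, need lifts of size
$\varepsilon^{-\Omega(1)}$ (Theorem~\ref{thm:sep}).
\end{enumerate}

All the lower bounds come from affine images of one bivariate sextic. A rank
argument shows that a small scheme cannot certify the translates of this sextic
if the scheme is polynomial in one of the two variables. The main task is to
put an ar\-bi\-trary scheme in that form. Averaging along a line of random
slope gains half a derivative, whereas we need five derivatives, and the plane
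offers only one dimension along which to average. We show that this one
dimension can be used repeatedly, at increasing length scales. Each repetition
gains another half derivative and costs only a power of the size of the scheme.

\subsection*{Outline}
Section~\ref{sec:prelim} contains basic facts about schemes, the smoothing
bound and the rank argument. Section~\ref{sec:main} combines them into a
general obstruction (Theorem~\ref{thm:core}), which is then applied to sextics
(Section~\ref{sec:sextics}), to quartics (Section~\ref{sec:quartics}), and to
forms and separable states (Section~\ref{sec:forms}). Section~\ref{sec:final}
discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Sections~\ref{sec:smoothing} and~\ref{sec:hard} supply the two halves of the
main proof. They are independent of each other, and each uses one of the
standard lemmas of Section~\ref{sec:algebra}.

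\subsection{Algebra of schemes}\label{sec:algebra}

The first lemma is one direction of the factorization theorem of
Yannakakis~\cite{Yan} and Gouveia, Parrilo and Thomas~\cite{GPT}.

\begin{lemma}\label{lem:factor}
Let $\cK\neq\emptyset$ have a lift of size $N$. One can assign matrices
$X(z),Y(\lambda)\in\PSD{N+1}$ to the points $z\in\cK$ and to the affine
functions $\lambda$ nonnegative on $\cK$ so that
$\lambda(z)=\ip{X(z)}{Y(\lambda)}$.
\end{lemma}

\begin{proof}
Restrict $y$ to the affine hull of $\{y:\Lambda(y)\succeq0\}$, and compress
$\Lambda$ to its range at a relative interior point of this set. The matrix
inequality is then strictly feasible. By semidefinite duality, there are
$Y_0\succeq0$ and $\mu=\inf_{\cK}\lambda\ge0$ with
$\lambda(\pi(y))=\ip{\Lambda(y)}{Y_0}+\mu$ for all $y$. Set
$Y(\lambda)=Y_0\oplus\mu$ and $X(z)=\Lambda(y)\oplus1$, where $y$ is a feasible
preimage of $z$, and pad with zeros.
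\end{proof}

To see what this gives, let $\mathbf m_d(x)$ be the vector of monomials of
degree at most $d$. A moment relaxation replaces $\conv\mathbf m_d(S)$ by a
larger set $\cK$ with a lift of size $N$, and minimizes the linearization of
$p$ over $\cK$. Suppose that its value is at least
$p_{\min}-\varepsilon\normsup p$ for every $p\in\R[x]_d$. Then every positive
$f\in\R[x]_d$ with $\kappa_S(f)\le1/\varepsilon$ has a linearization that is
nonnegative on $\cK$. The scheme $A(x)=X(\mathbf m_d(x))$ shows that
\begin{equation}\label{eq:relax}
N+1\ \ge\ N_{S,d}(1/\varepsilon).
\end{equation}
Dually, let $\cK$ be a set of polynomials nonnegative on $S$ that has a lift of
size $N$. Applying the lemma to the point evaluations gives a scheme of size
$N+1$ that certifies all of $\cK$.

The next lemma is a form of Auerbach's lemma.

\begin{lemma}\label{lem:auerbach}
Let $M$ be a space of continuous functions on $\R^2$ with $\dim M\le D$, and
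let $Q\subset\R^2$ be compact. There are points $z_1,\dots,z_r\in Q$ and
functions $G^{(1)},\dots,G^{(r)}\in M$, with $r\le D$, such that on $Q$
\[
|G^{(\nu)}|\le1\quad\text{for all }\nu,\qquad
G=\sum_{\nu=1}^rG(z_\nu)\,G^{(\nu)}\quad\text{for all }G\in M.
\]
\end{lemma}

\begin{proof}
Take a basis $b_1,\dots,b_r$ of the space of restrictions to $Q$. Choose the
points to maximize $|\det(b_\mu(z_\nu))|$, and apply Cramer's rule.
\end{proof}

Finally, we need a consequence of the matrix Markov--Luk\'acs
theorem~\cite{DS}.

\begin{lemma}\label{lem:lukacs}
Let $T>0$, and let $P(v)$ be a real symmetric matrix polynomial of degree at
most four that is positive semidefinite on $[-2T,2T]$. There is a complex
rectangular matrix polynomial $\Gamma$ of degree at most two such that
\[
\Gamma(0)\Gamma(0)^*=P(0)\qquad\text{and}\qquad
\Gamma(v)\Gamma(v)^*\preceq\tfrac43P(v)\quad\text{for }v\in[-T,T].
\]
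\end{lemma}

\begin{proof}
By scaling, assume $2T=1$. The matrix Fej\'er--Riesz theorem~\cite{Ros} gives
$P(\cos t)=H(t)H(t)^*$ with $H(t)=\sum_{j=-2}^2H_je^{\mathrm ijt}$. Write
$H(t)=H'(\cos t)+\sin t\,H''(\cos t)$, where $H'$ and $H''$ are matrix
polynomials of degrees at most two and one. Averaging over $t$ and $-t$ yields
\[
P(v)=H'(v)H'(v)^*+(1-v^2)H''(v)H''(v)^*.
\]
Since $1-v^2\ge3/4$ on $[-T,T]$, we may take $\Gamma=[\,H'\ \ H''\,]$.
\end{proof}

\subsection{Smoothing bounds for finite-dimensional function spaces}
\label{sec:smoothing}

Fix an integer $J\ge1$ and real numbers $R\ge2$ and $L>0$. Let
$\mathbf e=(0,1)$. Given $a_1,\dots,a_J\in[0,1]$, define vectors in $\R^2$ by
\begin{equation}\label{eq:xi}
\xi_0:=(1/R,0),\qquad \xi_j:=R\xi_{j-1}+a_j\mathbf e\quad(j=1,\dots,J).
\end{equation}
Thus each vector is obtained from the previous one by stretching it and tilting
it slightly. For a function $G$ on $\R^2$, define its iterated averages by
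\[
G_0:=G,\qquad G_j(z):=\int_0^1G_{j-1}(z+s\xi_j)\,ds.
\]
We compare $G_j$ with the size of $G$ on the thin parallelogram
\[
Q_j(z):=\{z+s\xi_j+t\mathbf e:\ 0\le s\le2,\ |t|\le J+1+2j\}.
\]
Smoothness is measured in the Sobolev norm of order $j/2$ on an interval. With
$\widehat\psi(\omega)=\int\psi(t)e^{-2\pi\mathrm i\omega t}\,dt$, put
\[
\|\psi\|_j^2:=\int_\R\max\{1,|\omega|\}^j\,|\widehat\psi(\omega)|^2\,d\omega,
\qquad
\|\phi\|_{j,h}:=\inf\{\|\psi\|_j:\psi=\phi\text{ a.e.\ on }[-h,h]\}.
\]
We have $\|\phi\|_{0,h}^2=\int_{-h}^h\phi^2$. Fourier inversion and the
Cauchy--Schwarz inequality give, for smooth $\phi$,
\begin{equation}\label{eq:sobolev}
\max_{|t|\le1}|\phi^{(5)}(t)|\le2(2\pi)^5\,\|\phi\|_{12,1}.
\end{equation}

\begin{proposition}\label{prop:smoothing}
Let $M$ be a space of smooth $2L\Z^2$-periodic functions on $\R^2$ with
$\dim M\le D$. For given $z,a_1,\dots,a_J$, let $\Theta(z)\ge0$ be the least
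number such that
\[
\bigl\|t\mapsto G_J(z+t\mathbf e)\bigr\|_{J,1}^2\le
\Theta(z)\,\max_{Q_J(z)}|G|^2\qquad\text{for all }G\in M.
\]
If $z\in[-L,L]^2$ and $a_1,\dots,a_J\in[0,1]$ are independent and uniformly
distributed, then
\[
\E\,\Theta(z)\le2(J+1)D^{2J}.
\]
\end{proposition}

The bound does not depend on $R$, on $L$, or on the derivatives of the
functions in $M$. Two more features will be essential. The estimate is relative
to the size of $G$ on the parallelogram, however large $G$ is elsewhere. It
also holds for all $G\in M$ at once, so $G$ may be chosen after the
parallelogram.

We first record the classical half-derivative gain for averages along lines,
which is familiar from the Radon transform and from velocity
averaging~\cite{GLPS}. Related cancellation was used for discrepancy bounds in
fixed dimension in~\cite{HHL}. Building long segments recursively from short
ones, as in \eqref{eq:xi}, is also the principle of fast Radon
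transforms~\cite{Brady}.

\begin{lemma}\label{lem:half}
Let $\Phi$ be smooth on $\R^2$, and set
$\phi_a(t):=\int_0^1\Phi(s,t+as)\,ds$. For all $j\ge0$ and $h>0$,
\[
\int_0^1\|\phi_a\|_{j+1,h}^2\,da\le\int_0^1\|\Phi(s,\cdot)\|_{j,h+1}^2\,ds.
\]
\end{lemma}

\begin{proof}
Let $\Psi_s$ be the function of least norm $\|\cdot\|_j$ that agrees with
$\Phi(s,\cdot)$ on $[-h-1,h+1]$. It is obtained by applying a fixed orthogonal
projection to a smooth cutoff of $\Phi(s,\cdot)$, so it depends continuously on
$s$. The function $\psi_a:=\int_0^1\Psi_s(\cdot+as)\,ds$ agrees with $\phi_a$
on $[-h,h]$, and
\[
\widehat{\psi_a}(\omega)=
\int_0^1\widehat{\Psi_s}(\omega)\,e^{2\pi\mathrm i as\omega}\,ds.
\]
Put $I(\omega):=\int_0^1|\widehat{\Psi_s}(\omega)|^2\,ds$. By Cauchy--Schwarz,
$|\widehat{\psi_a}(\omega)|^2\le I(\omega)$. By Plancherel's identity in the
variable $s$, we have
$\int_\R|\widehat{\psi_a}(\omega)|^2\,da=I(\omega)/|\omega|$. Hence
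\[
\max\{1,|\omega|\}\int_0^1|\widehat{\psi_a}(\omega)|^2\,da\le I(\omega).
\]
Multiply by $\max\{1,|\omega|\}^j$ and integrate over $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smoothing}]
Let $h_j:=J+1-j$, and define
\[
\Theta_j(z):=\sup_{G\in M}
\frac{\|t\mapsto G_j(z+t\mathbf e)\|_{j,h_j}^2}{1+\max_{Q_j(z)}|G|^2}.
\]
By homogeneity, $\Theta_j(z)$ is the least constant for which the numerator is
at most $\Theta_j(z)\max_{Q_j(z)}|G|^2$ for all $G\in M$. In particular,
$\Theta_J=\Theta$. The function $\Theta_j$ depends only on
$z,a_1,\dots,a_j$, and it is periodic in $z$. It is measurable, being a
supremum of continuous functions.

We prove by induction that $\Theta_j$ is finite everywhere and that
$\E\,\Theta_j(z)\le2(J+1)D^{2j}$. For $j=0$ we have $\Theta_0\le2h_0=2(J+1)$.

Let $j<J$, fix $z,a_1,\dots,a_j$, and set
\[
Q':=\{z+sR\xi_j+t\mathbf e:\ 0\le s\le2,\ |t|\le J+1+2j\}.
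\]
Since $1+2/R\le2$ and $R\xi_j=\xi_{j+1}-a_{j+1}\mathbf e$, we have
\begin{equation}\label{eq:nested}
Q_j(z+sR\xi_j)\subseteq Q'\subseteq Q_{j+1}(z)
\qquad\text{for all }s,a_{j+1}\in[0,1].
\end{equation}
Moreover,
\begin{equation}\label{eq:step}
G_{j+1}(z+t\mathbf e)=\int_0^1\Phi(s,t+a_{j+1}s)\,ds,
\qquad\text{where }\Phi(s,t):=G_j(z+sR\xi_j+t\mathbf e).
\end{equation}
If $G\in M$ vanishes on $Q'$, then $\Phi$ vanishes on $[0,1]\times[-h_j,h_j]$,
by \eqref{eq:nested} and the finiteness of $\Theta_j$. Consequently, the values
$G_{j+1}(z+t\mathbf e)$ with $|t|\le h_{j+1}$ depend only on the restriction of
$G$ to $Q'$.

Apply Lemma~\ref{lem:auerbach} to $Q'$. The resulting functions $G^{(\nu)}$
\emph{do not depend on $a_{j+1}$}. If $|G|\le1$ on $Q_{j+1}(z)$, then on $Q'$
the function $G$ is a combination of the $G^{(\nu)}$ with coefficients in
$[-1,1]$. Therefore
\[
\Theta_{j+1}(z)\le D\sum_{\nu}
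\bigl\|t\mapsto G^{(\nu)}_{j+1}(z+t\mathbf e)\bigr\|_{j+1,h_{j+1}}^2<\infty.
\]
Integrate over $a_{j+1}$, using \eqref{eq:step} and Lemma~\ref{lem:half}. Since
$|G^{(\nu)}|\le1$ on each $Q_j(z+sR\xi_j)$, we obtain
\begin{align*}
\int_0^1\Theta_{j+1}(z)\,da_{j+1}
&\le D\sum_\nu\int_0^1
\bigl\|t\mapsto G^{(\nu)}_j(z+sR\xi_j+t\mathbf e)\bigr\|_{j,h_j}^2\,ds\\
&\le D^2\int_0^1\Theta_j(z+sR\xi_j)\,ds.
\end{align*}
Average first over $z$, using periodicity, and then over $a_1,\dots,a_j$. This
gives $\E\,\Theta_{j+1}\le D^2\,\E\,\Theta_j$.
\end{proof}

\subsection{A hard sextic and its liftings}\label{sec:hard}

Our hard instances are built from
\begin{equation}\label{eq:q}
q(u,v):=v^2(v-u^2)^2-(v-u^2)+2.
\end{equation}
Its first term vanishes on a parabola and on a tangent line, and on these
curves
\begin{equation}\label{eq:values}
q(u,u^2)=2,\qquad q(u,0)=u^2+2.
\end{equation}
That singular points of curves obstruct SOS representations is well
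known~\cite{SchRegular}.

To reach lower degrees, we replace a subexpression by a new variable and add a
quadratic penalty. This is the lifting used in~\cite{HVZ,KVZ}. Define
\begin{align*}
q_4(u,v,w)&:=v^2w^2-w+2+(v-w-u^2)^2&&\text{on }\R^3,\\
q_{2,2}(u,v,u',w)&:=|vw|^2-\re w+2+|u-\overline{u'}|^2+|v-w-uu'|^2
&&\text{on }\C^4.
\end{align*}
For real arguments, $q_4(u,v,w)=q_{2,2}(u,v,u,w)$ and
$q(u,v)=q_4(u,v,v-u^2)$.

\begin{lemma}\label{lem:positive}
Each of $q$, $q_4$ and $q_{2,2}$ is at least $1$ everywhere.
\end{lemma}

\begin{proof}
It suffices to treat $q_{2,2}$. The claim is clear if $|w|\le1$, so let
$|w|>1$ and put $\zeta:=v-w-uu'$. From
$\re(uu')\ge-\frac14|u-\overline{u'}|^2$ we get
$\re w\le|v|+|\zeta|+\frac14|u-\overline{u'}|^2$. Hence
$q_{2,2}\ge(|v|^2-|v|)+(|\zeta|^2-|\zeta|)+2\ge3/2$.
\end{proof}

The next proposition shows that a scheme that is polynomial in $v$ can
reproduce the values \eqref{eq:values}, even up to constant factors, for only a
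limited number of translates in $u$.

\begin{proposition}\label{prop:rank}
Let $k\ge1$, $T:=(100k)^2$, and $u_{il}:=6+100(i-l)$ for $1\le i,l\le k$. Let
$P_1,\dots,P_k$ be real symmetric $N\times N$ matrix polynomials of degree at
most four that are positive semidefinite on $[-2T,2T]$, and let
$B_1,\dots,B_k\in\PSD N$. If
\begin{equation}\label{eq:rankhyp}
\ip{P_i(u_{il}^2)}{B_l}\le6\qquad\text{and}\qquad
u_{il}^2\le\ip{P_i(0)}{B_l}\le3u_{il}^2\qquad\text{for all }i,l,
\end{equation}
then $k\le5N(N+1)/2$.
\end{proposition}

\begin{proof}
Let $\Gamma_i(v)=\Gamma_{i0}+\Gamma_{i1}v+\Gamma_{i2}v^2$ be the polynomial that
Lemma~\ref{lem:lukacs} associates with $P_i$. Put
$W_{il}(v):=B_l^{1/2}\Gamma_i(v)$. We have $36\le u_{il}^2\le T$, so
\eqref{eq:rankhyp} gives, in the Frobenius norm,
\[
\|W_{il}(u_{il}^2)\|\le\sqrt8\le\tfrac12|u_{il}|,
\qquad |u_{il}|\le\|W_{il}(0)\|\le\sqrt3\,|u_{il}|.
\]
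Consider the $k\times k$ matrix $E$ of squared divided differences,
\[
E_{il}:=\left\|\frac{W_{il}(u_{il}^2)-W_{il}(0)}{u_{il}^2}\right\|^2.
\]
By the triangle inequality, $1/(4u_{il}^2)\le E_{il}\le5/u_{il}^2$. Thus
$E_{ii}\ge1/144$. Since $|u_{il}|\ge94|i-l|$,
\[
\sum_{l\ne i}E_{il}\le\frac{10}{94^2}\cdot\frac{\pi^2}{6}<\frac1{144}.
\]
So $E$ is strictly diagonally dominant, and it has rank $k$.

On the other hand,
\[
E_{il}=\operatorname{tr}\bigl(B_l\,(\Gamma_{i1}+u_{il}^2\Gamma_{i2})
(\Gamma_{i1}+u_{il}^2\Gamma_{i2})^*\bigr),
\]
and $u_{il}$ is affine in $l$. Every row of $E$ is therefore a linear
combination of the vectors $\bigl(l^r(B_l)_{st}\bigr)_{l=1}^k$ with
$0\le r\le4$ and $1\le s\le t\le N$. There are $5N(N+1)/2$ such vectors.
\end{proof}

\section{Size bounds}\label{sec:main}

The proof of the main obstruction consists of zooming, averaging and
truncating. We zoom in on a random thin parallelogram and place translates of
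$q$ along it. We then average the scheme as in
Section~\ref{sec:smoothing}. When $R$ is large, this moves points by so little,
in the coordinates of the parallelogram, that the translates of $q$ are almost
unchanged. The averaged scheme is nevertheless smooth in the thin direction.
After a small correction, its Taylor polynomials contradict
Proposition~\ref{prop:rank}.

Given $\alpha,\beta>0$ and $\theta\in[-2,2]^3$, define
\begin{equation}\label{eq:family}
u_\theta(x):=\alpha(x_1-\theta_1),\qquad
v_\theta(x):=\beta(x_2-\theta_2x_1-\theta_3),\qquad
f_\theta:=q(u_\theta,v_\theta).
\end{equation}
By Lemma~\ref{lem:positive}, $f_\theta\ge1$ on $\R^2$.

\begin{theorem}\label{thm:core}
There is an absolute constant $C_0$ with the following property. For every
$N\ge1$ there are $\alpha,\beta\ge1$, with $\alpha^2\le\beta\le C_0N^{800}$,
such that no maps $A:[-1,1]^2\to\PSD N$ and $B:[-2,2]^3\to\PSD N$ satisfy
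\begin{equation}\label{eq:sandwich}
f_\theta(x)\le\ip{A(x)}{B(\theta)}\le2f_\theta(x)
\qquad\text{for all }x\in[-1,1]^2,\ \theta\in[-2,2]^3.
\end{equation}
\end{theorem}

\begin{proof}
Set $J:=12$ and
\begin{gather*}
D:=\tfrac12N(N+1),\qquad k:=6D,\qquad T:=(100k)^2,\qquad
K:=C_1D^{24},\qquad R:=C_2KD^7,\\
\alpha:=1000k,\qquad L:=\alpha R^{12},\qquad\beta:=KL.
\end{gather*}
The absolute constants $C_1,C_2\ge10^6$ will be fixed below. We have $K\ge2T$
and $K\ge\alpha$, and so $\alpha^2\le\beta$. Also, $\beta$ is a constant
multiple of $D^{397}\le N^{794}$. In the rest of the proof, the constants in
$\bigO(\cdot)$ are absolute and do not depend on $C_1$ or $C_2$. Suppose that
$A$ and $B$ satisfy \eqref{eq:sandwich}.

\medskip\noindent\emph{Step 1: regularization.}
We work in the variable $z=Lx$. Take a finite smooth partition of unity
$(\chi_\nu)$ on $\R^2/2L\Z^2$, and a point $y_\nu\in[-L,L]^2$ in the support of
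each $\chi_\nu$. Then $\tilde A(z):=\sum_\nu\chi_\nu(z)A(y_\nu/L)$ is smooth,
periodic and positive semidefinite. The family $(f_\theta)$ is equicontinuous
on $[-1,1]^2$. So, if the supports are small enough, then for all $\theta$,
\begin{equation}\label{eq:tilde}
f_\theta(z/L)-\tfrac14\le\ip{\tilde A(z)}{B(\theta)}\le2f_\theta(z/L)+\tfrac12
\qquad\text{for }z\in[-L+1,L-1]^2.
\end{equation}
Let $M$ be the span of the entries of $\tilde A$. Its dimension is at most $D$.

\medskip\noindent\emph{Step 2: zooming.}
By \eqref{eq:xi}, we have $\xi_j=R^{j-1}(1,\sigma_j)$ with
$\sigma_j:=\sum_{i=1}^ja_iR^{1-i}$. Write $\sigma:=\sigma_{12}$. Then
\begin{equation}\label{eq:slopes}
0\le\sigma\le2\qquad\text{and}\qquad|\sigma_j-\sigma|\le2R^{-j}.
\end{equation}
Choose $z^0\in[-L,L]^2$ and $a_1,\dots,a_{12}$ at random as in
Proposition~\ref{prop:smoothing}, and put
\[
z^i:=z^0+100\,i\,R^{12}(1,\sigma),\qquad Q^i:=Q_{12}(z^i)\qquad(i=1,\dots,k).
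\]
By periodicity, $\E\sum_{i=1}^k\Theta(z^i)\le26kD^{24}$. The event
$z^0\in[-L/2,L/2]^2$ has probability $1/4$. We can therefore fix an outcome in
this event for which
\begin{equation}\label{eq:theta}
\Theta(z^i)\le104kD^{24}=624D^{25}\qquad(i=1,\dots,k).
\end{equation}
Each coordinate of a point of $Q^i$ differs from that of $z^0$ by at most
$200kR^{12}+4R^{11}+37<L/2-1$. Thus \eqref{eq:tilde} holds on every $Q^i$.

Introduce the affine coordinates
\[
U(z):=\frac{z_1-z^0_1}{R^{12}},\qquad
V(z):=K\bigl(z_2-z_2^0-\sigma(z_1-z_1^0)\bigr).
\]
For $l=1,\dots,k$, let $B_l:=B(\theta^l)$, where
\[
\theta^l:=\Bigl(\frac{z^0_1}{L}+\frac{100l-6}{\alpha},\ \sigma,\
\frac{z_2^0-\sigma z_1^0}{L}\Bigr)\in[-2,2]^3.
\]
These parameters are chosen so that
\begin{equation}\label{eq:coords}
f_{\theta^l}(z/L)=q\bigl(U(z)+6-100l,\ V(z)\bigr).
\end{equation}
At $z=z^i+(v/K)\mathbf e$, the right-hand side equals $q(u_{il},v)$, with
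$u_{il}$ as in Proposition~\ref{prop:rank}. On $Q^i$ we have $|U-100i|\le1$ and
$|V|\le37K$. In particular $(U+6-100l)^2\le T\le K$ there, and
\eqref{eq:tilde} gives
\begin{equation}\label{eq:growth}
\ip{\tilde A(z)}{B_l}=\bigO(K^4)\qquad\text{for }z\in Q^i.
\end{equation}

\medskip\noindent\emph{Step 3: averaging.}
For $|v|\le2T$, define the positive semidefinite matrices
\[
\bar A_i(v):=\int_{[0,1]^{12}}
\tilde A\Bigl(z^i+\frac vK\mathbf e+\sum_{j=1}^{12}s_j\xi_j\Bigr)\,ds.
\]
Adding $\xi_j$ to a point increases $U$ by $R^{j-13}$. By \eqref{eq:slopes}, it
changes $V$ by at most $KR^{j-1}\cdot2R^{-j}=2K/R$. Hence all the points in the
integral lie in $Q^i$, and the displacement $\sum_js_j\xi_j$ changes each of
$U$ and $V$ by at most $24K/R=24/(C_2D^7)$.

On the region $|u|\le100k$, $|v|\le2T$, the gradient of $q$ is $\bigO(D^7)$.
For $v\in[0,T]$, the displacement therefore changes \eqref{eq:coords} by
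$\bigO(1/C_2)$. Fix $C_2$ so that this change is at most $1/4$. Then
\eqref{eq:tilde} yields
\begin{equation}\label{eq:bar}
q(u_{il},v)-\tfrac12\le\ip{\bar A_i(v)}{B_l}\le2q(u_{il},v)+1
\qquad\text{for }v\in[0,T].
\end{equation}

\medskip\noindent\emph{Step 4: truncating.}
Apply Lemma~\ref{lem:auerbach} to $M$ and $Q^i$. Let $Z_i$ be the sum of the
values of $\tilde A$ at the resulting points, of which there are at most $D$.
For $z\in Q^i$, the matrix $\tilde A(z)$ is a combination of these positive
semidefinite values with coefficients in $[-1,1]$. Together with
\eqref{eq:growth}, this gives
\begin{equation}\label{eq:Z}
0\preceq\tilde A(z)\preceq Z_i\quad\text{for }z\in Q^i,
\qquad\ip{Z_i}{B_l}=\bigO(DK^4).
\end{equation}

For $y\in\R^N$, the function $G:=y^\top\tilde Ay$ belongs to $M$. It satisfies
$\max_{Q^i}|G|\le y^\top Z_iy$ and
$G_{12}(z^i+t\mathbf e)=y^\top\bar A_i(Kt)y$. By \eqref{eq:theta} and
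\eqref{eq:sobolev},
\[
\Bigl|\frac{d^5}{dv^5}\,y^\top\bar A_i(v)y\Bigr|
\le\bigO(D^{25/2}K^{-5})\;y^\top Z_iy\qquad\text{for }|v|\le2T.
\]
Let $H_i$ be the Taylor polynomial of degree four of $\bar A_i$ at $0$. Since
$T=\bigO(D^2)$, there is $\eta=\bigO(D^{45/2}K^{-5})$ such that
$-\eta Z_i\preceq\bar A_i(v)-H_i(v)\preceq\eta Z_i$ for $|v|\le2T$. The
polynomial $P_i:=H_i+\eta Z_i$ then satisfies
\[
0\preceq\bar A_i(v)\preceq P_i(v)\preceq\bar A_i(v)+2\eta Z_i
\qquad\text{for }|v|\le2T.
\]
By \eqref{eq:Z}, $2\eta\ip{Z_i}{B_l}=\bigO(D^{47/2}/K)=\bigO(1/C_1)$. Fix $C_1$
so that this is at most $1$. From \eqref{eq:bar} we obtain
\[
q(u_{il},v)-\tfrac12\le\ip{P_i(v)}{B_l}\le2q(u_{il},v)+2
\qquad\text{for }v\in[0,T].
\]
Take $v=u_{il}^2$ and $v=0$. By \eqref{eq:values} and $u_{il}^2\ge36$, the
hypothesis \eqref{eq:rankhyp} holds. Proposition~\ref{prop:rank} now gives
$k\le5D$, which contradicts $k=6D$.
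\end{proof}

In the applications below, $\alpha$ and $\beta$ are the numbers that
Theorem~\ref{thm:core} assigns to the size of the scheme under consideration. A
subscript in $\bigO_S(\cdot)$ indicates what the implied constant may depend
on.

\subsection{The dichotomy in degree at least six}\label{sec:sextics}

\begin{theorem}[Curves versus surfaces]\label{thm:dichotomy}
Let $S\subseteq[-1,1]^n$ be a nonempty compact semialgebraic set, and let
$d\ge6$.
\begin{enumerate}
\item If $\dim S\le1$, then $N_{S,d}$ is bounded.
\item If $\dim S\ge2$, there are $c,C>0$, depending only on $S$ and $d$, such
that
\[
c\,\kappa^{1/3200}\le N_{S,d}(\kappa)\le C\,\kappa^{\binom{n+d}{d}}
\qquad\text{for all }\kappa\ge1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), the compact set $\conv\mathbf m_d(S)$ has a lift by
Theorem~\ref{thm:known}\ref{it:curves}. Lemma~\ref{lem:factor} then gives one
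scheme that certifies every $f\in\R[x]_d$ nonnegative on $S$.

The upper bound in (ii) is a standard net argument, valid for all $S$ and $d$.
Write $\|\cdot\|_{\rm coef}$ for the $\ell_1$ norm of the coefficients. If
$\min_Sf=1$ and $\kappa_S(f)\le\kappa$, then $f-1$ is nonnegative on $S$ and
$\|f-1\|_{\rm coef}=\bigO_{n,d}(\kappa)$. The set of all these polynomials
$f-1$ contains a $1$-net $\mathcal N$ for $\|\cdot\|_{\rm coef}$ with
$\bigO_{n,d}(\kappa^{\binom{n+d}d})$ elements. So $f=h+(1+g)$ with
$h\in\mathcal N$ and $\|g\|_{\rm coef}\le1$. The polynomial $1+g$ is a
nonnegative combination of the polynomials $1\pm x^\mu$ with $|\mu|\le d$.
Hence the diagonal scheme that lists these polynomials and those in
$\mathcal N$ certifies $f$ and its positive multiples.

We turn to the lower bound. Since $\dim S\ge2$, the projection of $S$ to some
coordinate plane has nonempty interior. There is thus an affine map
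$\pi:\R^n\to\R^2$ with $\pi(S)\supseteq[-1,1]^2$. Choose any map
$\iota:[-1,1]^2\to S$ with $\pi\circ\iota=\mathrm{id}$.

Let $A$ be a scheme that attains $N:=N_{S,d}(\kappa)$. The sextics
$f_\theta\circ\pi$ are at least $1$. On $[-1,1]^n$, both
$(u_\theta\circ\pi)^2$ and $v_\theta\circ\pi$ are $\bigO_S(\beta)$, so
$\kappa_S(f_\theta\circ\pi)=\bigO_S(\beta^4)$. If $A$ certified all these
sextics, then $A\circ\iota$ would contradict Theorem~\ref{thm:core}. Therefore
$\kappa=\bigO_S(\beta^4)=\bigO_S(N^{3200})$.
\end{proof}

For example, by \eqref{eq:relax}, a moment relaxation that minimizes all
bivariate sextics $p$ over the square to within $\varepsilon\normsup p$ has
size $\Omega(\varepsilon^{-1/3200})$.

\subsection{Quartics on sets that are not flat}\label{sec:quartics}

On a curved surface, an affine function of the ambient space can play the role
of the added variable in $q_4$. Flat sets were defined in
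Table~\ref{tab:bounds}.

\begin{theorem}[Quartics]\label{thm:quartic}
Let $S\subseteq[-1,1]^n$ be a compact semialgebraic set that is not flat, and
let $d\ge4$. There is $c>0$, depending only on $S$, such that
$N_{S,d}(\kappa)\ge c\,\kappa^{1/30000}$ for all $\kappa\ge1$.
\end{theorem}

\begin{proof}
We first find a smooth surface in $S$ whose second fundamental form is nonzero
at some point. The set $S$ is a finite union of connected semialgebraic
analytic submanifolds~\cite[Sec.~2.9]{BCR}. If one of them has dimension at
least three, then near some point it projects submersively onto three
coordinates. It then contains a surface lying over a piece of a parabolic
cylinder, and this surface has the required property. Otherwise, since $S$ is
not flat, one of the two-dimensional pieces is not contained in a plane. Its
second fundamental form cannot vanish identically.

At such a point, choose affine functions $\ell_1,\ell_2,\ell_3$ on $\R^n$ that
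vanish there. We can arrange that $\ell_1,\ell_2$ are local coordinates on the
surface, and that on the surface
\[
\ell_3=\ell_1^2+\bigO_S\bigl(|\ell_1\ell_2|+\ell_2^2+|\ell_1|^3\bigr).
\]
For small $r>0$, let $\pi_r:=(\ell_1/r,\ell_2/r^2,\ell_3/r^2)$. There is then a
map $\iota:[-1,1]^2\to S$ with
\begin{equation}\label{eq:parabolic}
\pi_r(\iota(x))=\bigl(x_1,\ x_2,\ x_1^2+\bigO_S(r)\bigr).
\end{equation}

Let $A$ be a scheme that attains $N:=N_{S,d}(\kappa)$. On $\R^3$, define
\begin{equation}\label{eq:F}
w_\theta:=v_\theta-\alpha^2(x_3-2\theta_1x_1+\theta_1^2),\qquad
F_\theta:=q_4(u_\theta,v_\theta,w_\theta).
\end{equation}
The function $w_\theta$ is affine, so $F_\theta$ is a quartic, and
$F_\theta\ge1$. We have $w_\theta=v_\theta-u_\theta^2+\delta$ with
$\delta:=\alpha^2(x_1^2-x_3)$. At the points \eqref{eq:parabolic},
$|\delta|=\bigO_S(\beta r)$. If $|\delta|\le1$ there, then
\[
|F_\theta-f_\theta|\le
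v_\theta^2\bigl(2|v_\theta-u_\theta^2||\delta|+\delta^2\bigr)+|\delta|+\delta^2
=\bigO_S(\beta^4r).
\]
Take $r=c_S\beta^{-4}$, with $c_S>0$ so small that this is at most $1/3$. Since
$f_\theta\ge1$, we get
\[
f_\theta\le\tfrac32\,F_\theta\circ\pi_r\circ\iota\le2f_\theta
\qquad\text{on }[-1,1]^2.
\]
By Theorem~\ref{thm:core}, the scheme $A$ fails to certify one of the quartics
$F_\theta\circ\pi_r$. On $\pi_r([-1,1]^n)$, each of $u_\theta^2$, $v_\theta$
and $w_\theta$ is $\bigO_S(\beta/r^2)=\bigO_S(\beta^9)$. These quartics thus
have condition number $\bigO_S(\beta^{36})$, and so
$\kappa=\bigO_S(N^{28800})$.
\end{proof}

\subsection{Nonnegative forms and separable states}\label{sec:forms}

The factor two in \eqref{eq:sandwich} leaves room for homogenization. We first
use it to obtain a quantitative version of
Theorem~\ref{thm:known}\ref{it:hilbert}. In Hilbert's cases, a single SOS
scheme certifies all nonnegative forms. The next theorem covers every other
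case.

\begin{theorem}[Forms]\label{thm:forms}
Let $d$ be even, and suppose that $n\ge3$ and $d\ge6$, or that $n\ge4$ and
$d\ge4$. Let $S$ be the unit sphere in $\R^n$, and let $\kappa\ge1$. Suppose
that a scheme of size $N$ on $S$ certifies every positive definite form $f$ of
degree $d$ with $\max_Sf\le\kappa\min_Sf$. Then
$N\ge c_{n,d}\,\kappa^{1/3200}$, where $c_{n,d}>0$.
\end{theorem}

\begin{proof}
Use coordinates $y=(y_0,\dots,y_{n-1})$. If $d\ge6$, put
\[
h_\theta(y):=y_0^d\,f_\theta(y_1/y_0,y_2/y_0),\qquad
\iota(x):=(1,x_1,x_2,0,\dots,0).
\]
If $d=4$, use the quartic \eqref{eq:F} and put
\[
h_\theta(y):=y_0^4\,F_\theta(y_1/y_0,y_2/y_0,y_3/y_0),\qquad
\iota(x):=(1,x_1,x_2,x_1^2,0,\dots,0).
\]
In both cases $h_\theta$ is a nonnegative form of degree $d$ with coefficients
$\bigO(\beta^4)$. Also, $h_\theta\circ\iota=f_\theta$, and $\|\iota(x)\|\le2$
on $[-1,1]^2$. The forms $\tilde h_\theta:=h_\theta+2^{-d}\|y\|^d$ therefore
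satisfy
\[
f_\theta\le\tilde h_\theta\circ\iota\le2f_\theta\quad\text{on }[-1,1]^2,
\qquad\frac{\max_S\tilde h_\theta}{\min_S\tilde h_\theta}=\bigO_{n,d}(\beta^4).
\]
If the scheme $A$ certified all of them, the map
$x\mapsto\|\iota(x)\|^dA\bigl(\iota(x)/\|\iota(x)\|\bigr)$ would contradict
Theorem~\ref{thm:core}. Hence $\kappa=\bigO_{n,d}(N^{3200})$.
\end{proof}

Next, consider the set of separable states
\[
\Sep(n_1,n_2):=\conv\{\mathbf x\mathbf x^*\otimes\mathbf y\mathbf y^*:
\mathbf x\in\C^{n_1},\ \mathbf y\in\C^{n_2},\ \|\mathbf x\|=\|\mathbf y\|=1\}.
\]
Fawzi~\cite{Fawzi} proved that it has no lift when $n_1,n_2\ge2$ and
$n_1+n_2>5$. The biquadratic lifting $q_{2,2}$ gives a quantitative statement
when both dimensions are at least three.

\begin{theorem}[Separable states]\label{thm:sep}
Let $n_1,n_2\ge3$ and $\varepsilon>0$. Let $\cK\supseteq\Sep(n_1,n_2)$ be a set
of Hermitian matrices, each within distance $\varepsilon$ of $\Sep(n_1,n_2)$ in
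the trace norm. If $\cK$ has a lift of size $N$, then
$N+1\ge c\,\varepsilon^{-1/3200}$, where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Take $\alpha,\beta$ from Theorem~\ref{thm:core} for the size $N+1$. For complex
vectors $\mathbf x=(1,x_1,x_2,\dots)$ and $\mathbf y=(1,y_1,y_2,\dots)$,
substitute into $q_{2,2}$ the affine expressions
\begin{align*}
u&=\alpha(x_1-\theta_1),&v&=\beta(x_2-\theta_2x_1-\theta_3),\\
u'&=\alpha(y_1-\theta_1),&
w&=\beta(y_2-\theta_2y_1-\theta_3)+\alpha^2(2\theta_1y_1-\theta_1^2).
\end{align*}
The result is real valued, has coefficients $\bigO(\beta^4)$, and has degree at
most one in each of
$\mathbf x,\overline{\mathbf x},\mathbf y,\overline{\mathbf y}$. It thus equals
$\ip{H_\theta}{\mathbf x\mathbf x^*\otimes\mathbf y\mathbf y^*}$ for a Hermitian
matrix $H_\theta$ of operator norm at most $C\beta^4$, with $C$ absolute. By
Lemma~\ref{lem:positive}, homogeneity and continuity, $\ip{H_\theta}{\cdot}$ is
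nonnegative on $\Sep(n_1,n_2)$. Hence
$\lambda_\theta:=\ip{H_\theta}{\cdot}+C\beta^4\varepsilon$ is nonnegative on
$\cK$.

For $x\in[-1,1]^2$, choose
\[
\mathbf x=(1,x_1,x_2,0,\dots,0),\qquad
\mathbf y=\bigl(1,x_1,x_2-\alpha^2x_1^2/\beta,0,\dots,0\bigr).
\]
Then $u'=u$ and $w=v-u^2$, and
$\tau(x):=\|\mathbf x\|^2\|\mathbf y\|^2\le18$. With $X$ and $Y$ as in
Lemma~\ref{lem:factor}, set
\[
A(x):=\tau(x)\,X\bigl(\mathbf x\mathbf x^*\otimes\mathbf y\mathbf y^*/\tau(x)\bigr),
\qquad B(\theta):=Y(\lambda_\theta).
\]
This gives $\ip{A(x)}{B(\theta)}=f_\theta(x)+C\beta^4\varepsilon\,\tau(x)$. If
$18C\beta^4\varepsilon\le1$, then \eqref{eq:sandwich} holds, which is
impossible. So $1/\varepsilon=\bigO(\beta^4)=\bigO((N+1)^{3200})$.
\end{proof}

\section{Final remarks}\label{sec:final}

We have not tried to optimize the exponents, and the lower bounds are far from
the upper bounds in Table~\ref{tab:bounds}. Our results identify the type of
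growth of $N_{S,d}$, but not its order. The order is open even for sextics on
the square.

The classification is complete only for $d\ge6$. For $d=4,5$, it leaves out the
flat sets of dimension two, such as the square and the disc. We make no claim
for $d\le3$, or for the sets $\Sep(2,n_2)$.

The lower bounds concern schemes that are fixed before the polynomial is given.
They do not apply to certificates that use the optimality conditions of the
objective, or denominators or subdivisions adapted to it. Some restriction of
this kind is necessary, since any single $f>0$ is certified by the scheme
$A=f$ of size one. On the other hand, Theorem~\ref{thm:core} needs only a
three-parameter family of affine images of one polynomial.

Finally, Proposition~\ref{prop:smoothing} makes no use of positivity, and
averaging preserves every closed convex cone. Apart from the preliminary
Lemma~\ref{lem:factor}, the structure of the semidefinite cone matters mainly
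through Lemma~\ref{lem:lukacs}. The same method may therefore give size bounds
for lifts over other cones, provided that their polynomial curves admit a
suitable factorization.

\begin{thebibliography}{99}

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the
second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.

\bibitem{Opt} A.~T. Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar,
V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for
sum-of-squares representations. arXiv:2610.24638, 2026.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{BKT} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and
completely positive maps on real closed fields. arXiv:2206.06312, 2022.

\bibitem{Brady} M.~L. Brady. A fast discrete approximation algorithm for the
Radon transform. \emph{SIAM J. Comput.}, 27:107--119, 1998.

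\bibitem{DS} H.~Dette and W.~J. Studden. Matrix measures, moment spaces and
Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. \emph{Linear
Algebra Appl.}, 345:169--193, 2002.

\bibitem{Fawzi} H.~Fawzi. The set of separable states has no finite
semidefinite representation except in dimension $3\times2$. \emph{Comm. Math.
Phys.}, 386:1319--1335, 2021.

\bibitem{GHR} S.~Gharibian, C.~Hecht, and D.~Rudolph. Semidefinite extension
complexity of the separable set, with applications to approximate
disentanglers. arXiv:2609.09033, 2026.

\bibitem{GLPS} F.~Golse, P.-L. Lions, B.~Perthame, and R.~Sentis. Regularity of
the moments of the solution of a transport equation. \emph{J. Funct. Anal.},
76:110--125, 1988.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets
and cone factorizations. \emph{Math. Oper. Res.}, 38:248--264, 2013.

\bibitem{HHL} H.~Hatami, K.~Hosseini, and S.~Lovett. Sign rank vs discrepancy.
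In \emph{35th Computational Complexity Conference}, 2020.

\bibitem{HVZ} O.~Heijmans-Kuryatnikova, J.~C. Vera, and L.~F. Zuluaga. Degree
bounds for Positivstellens\"atze of general semialgebraic sets.
arXiv:2605.15821, 2026.

\bibitem{Hilbert} D.~Hilbert. \"Uber die Darstellung definiter Formen als Summe
von Formenquadraten. \emph{Math. Ann.}, 32:342--350, 1888.

\bibitem{KL} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on
semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{KVZ} O.~Kuryatnikova, J.~C. Vera, and L.~F. Zuluaga. Reducing
non-negativity over general semialgebraic sets to non-negativity over simple
sets. arXiv:1909.06689.

\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the
size of semidefinite programming relaxations. In \emph{47th ACM Symposium on
Theory of Computing}, pages 567--576, 2015.

\bibitem{Ros} M.~Rosenblum. Vectorial Toeplitz operators and the
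Fej\'er--Riesz theorem. \emph{J. Math. Anal. Appl.}, 23:139--147, 1968.

\bibitem{SchRegular} C.~Scheiderer. Sums of squares of regular functions on
real algebraic varieties. \emph{Trans. Amer. Math. Soc.}, 352:1039--1069, 2000.

\bibitem{SchSurfaces} C.~Scheiderer. Sums of squares on real algebraic
surfaces. \emph{Manuscripta Math.}, 119:395--410, 2006.

\bibitem{SchCurves} C.~Scheiderer. Semidefinite representation for convex hulls
of real algebraic curves. \emph{SIAM J. Appl. Algebra Geom.}, 2:1--25, 2018.

\bibitem{SchShadows} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl.
Algebra Geom.}, 2:26--44, 2018.

\bibitem{Stengle} G.~Stengle. Complexity estimates for the Schm\"udgen
Positivstellensatz. \emph{J. Complexity}, 12:167--174, 1996.

\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by
linear programs. \emph{J. Comput. System Sci.}, 43:441--466, 1991.

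\bibitem{ZG} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates
in terms of the positivity margin via analytic sums of squares.
arXiv:2610.26976, 2026.

\end{thebibliography}

\end{document}
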